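\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\pma}{\textsc{pma}\xspace}
\newcommand{\pushapart}{\texttt{Push Apart}\xspace}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pot}{\mathit{Pot}}

\title{Scheduling Periodic Messages on Networks with Coherent Routing:\\ One Half Is the Largest Load Guaranteed without Buffering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cloud-RAN, antennas exchange periodic messages with distant processing units, and one wants to choose the emission times so that no message ever waits in a buffer. Guiraud and Strozecki gave algorithms which do so on a single shared link, up to load $2/5$ for sufficiently many messages of equal size and up to load $0.618$ for messages of size one. They stated the same bounds for all networks with coherent routing. They left open the case of different sizes, and the case where only the load of each link is bounded.

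We determine how far such guarantees can go. For any two or more messages of total size $T$, every network with coherent routing has a schedule when the period is at least $2T-1$. We construct one with no schedule for the period $2T-2$, using links whose length may depend on the direction. Hence the largest guaranteed load is exactly $1/2$ for every message size, and the bound $0.618$ does not extend to these networks. For fixed $\eps>0$, a local search finds a schedule in polynomial time at load $1/2-\eps$, while the problem is \NP-complete at load $1/2+\eps$.

When each route has at most $k\ge 2$ contention points, a load of $1/k$ on each of them is enough, for any number of messages of any sizes. A construction with two message sizes shows that $1/k$ is optimal, even with coherent routing.
\end{abstract}

\section{Introduction}

In the Cloud Radio Access Network architecture (C-RAN), the signal received by an antenna is processed in a remote data center. The antenna sends one message per period and needs the answer within a few milliseconds. Queuing consumes part of this time, so it is natural to fix the emission times in advance in such a way that two messages never need the same link at the same moment. This is the \emph{Periodic Message Assignment} problem, or \pma.

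Guiraud and Strozecki~\cite{GS} study \pma through its \emph{load}, the total size of the messages divided by the period. On a single link shared by all messages, they always find an assignment at load $2/5$ for sufficiently many messages of equal size, and at load $(\sqrt5-1)/2\approx 0.618$ for messages of size one. In~\cite[Sec.~5.3]{GS}, they transfer both bounds by a reduction to networks with \emph{coherent routing}, in which two routes share at most one path in each direction. They also define the \emph{local load}, the largest load of a contention point, and observe that their analysis gives nothing in terms of it. The two limitations named in their conclusion are the topology and the assumption of equal sizes.

We consider the following question: \emph{how much load can be guaranteed beyond a single link, by any method?} Our aim is to \textbf{find the exact limit}, for the load and for the local load. To do so, we build networks without any assignment and we give an algorithm which matches them.

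\paragraph*{Related Works}

Barth, Guiraud and Strozecki~\cite{BGS} define the problem on general networks. To encode graph coloring, they use networks in which each pair of routes has its own common link. We use this topology too, with different link lengths.

Two older results, not discussed in~\cite{GS}, apply to a single link. A theorem of Hall~\cite{Hall} implies that $n$ messages of size one can be scheduled whenever $n$ is less than the period. (The negative instance with $8$ messages and period $10$ reported in~\cite[Sec.~4.1]{GS} therefore cannot have messages of size one.) A theorem of Alon~\cite{Alon} on rotating transmissions gives an assignment at any load below $1/2$ for messages of equal size. Its proof uses the polynomial method and Dyson's identity. That method adapts to coherent routing and to different sizes, so we do not claim the bare existence of an assignment at load $1/2$ as new. However, it provides no efficient algorithm, and since it lets every pair of messages interact, it does not give a bound in terms of the local load.

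For size one, \pma is a special case of correspondence coloring. Our first example is then a realization, by link lengths, of the extremal cover of a doubled complete graph described by Bernshteyn, Kostochka and Pron~\cite{BKP}. For larger sizes, \pma is close to circular colorings and flows. In that area, Jafari~\cite{Jafari} recently proved that $(4s+2)$-edge-connected graphs have circular $(2+1/s)$-flows, see also~\cite{Naserasr}. Our sufficient condition is a density condition of the same family, and we claim no priority for the general principle behind it. The idea of avoiding forbidden strips by optimizing a quadratic potential with no bad local optimum goes back to Bang~\cite{Bang}. We give a self-contained version for \pma, with a running time and an exact rounding to integer offsets.

\paragraph*{Contributions}

Our first contribution is a network with coherent routing and no assignment, for any $n\ge2$ messages of total size $T$ and any even period $P\le 2T-2$. With six messages of size one and $P=10$, its load is $0.6$. This disproves the extension of the bound $0.618$ stated in~\cite[Sec.~5.3]{GS}, and we locate the step of the reduction which fails. The single link theorems of~\cite{GS} are not affected. The example uses different lengths in the two directions. With equal lengths, we obtain the bound $\tau/(2\tau-1)$ for messages of size $\tau$, which tends to $1/2$. We also prove that \pma is \NP-complete at any fixed load above $1/2$.

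Our second contribution is the algorithm \pushapart, which shows that the example is optimal to the last unit of time. It finds an assignment as soon as $P\ge 2T-1$, for all sizes and all networks with coherent routing. It runs in polynomial time at any fixed load below $1/2$, and in pseudo-polynomial time up to the limit. In particular, it recovers and improves the bound $2/5$ for these networks.

Our third contribution concerns the local load. An assignment exists whenever the loads of the contention points sum to at most one along each route. Thus local load $1/k$ is enough for routes with at most $k$ contention points. We prove that this constant is exact when sizes may differ. Table~\ref{tab} lists these results.

\begin{table}[ht]
\centering
\caption{Results for networks with coherent routing, with $n\ge2$ messages of total size $T$ and period $P$. The depth $k\ge2$ is the largest number of contention points on a route.}\label{tab}
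\smallskip
\small
\begin{tabular}{|l|l|l|l|}
\hline
Restriction & Sizes & Always an assignment & Some instance has none\\
\hline
None & any given & $P\ge 2T-1$ & $P\le 2T-2$, $P$ even\\
Symmetric network & all $\tau$ & $P\ge 2n\tau-1$ & $P<n(2\tau-1)$\\
Odd period & all $1$ & load $\le 3/5$ & load $2/3+1/P$, if $3$ divides $P$\\
Depth $k$ & arbitrary & local load $\le 1/k$ & local load $\le 1/k+\eps$, any $\eps>0$\\
Depth $k$ & all $\tau$ & local load $\le 1/k$ & local load $1/(k-1)$, $k-1$ a prime power\\
\hline
\end{tabular}
\end{table}

\paragraph*{Organization of the Paper}

Sec.~\ref{sec:model} describes the model and a way to build networks with prescribed delays. Sec.~\ref{sec:negative} presents the networks without assignment. In Sec.~\ref{sec:algo}, we analyze \pushapart. Sec.~\ref{sec:local} extends both the algorithm and the examples to the local load.

\section{Modeling a Network with Coherent Routing}\label{sec:model}

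We write $[n]$ for $\{0,\dots,n-1\}$. A \textbf{network} is a directed graph whose arcs have positive integer lengths. Links are full-duplex, so the arcs are divided into \textbf{forward} and \textbf{backward} arcs. Each kind forms an acyclic graph.

An instance consists of a network, an integer \textbf{period} $P$ and $n$ messages. Message $i\in[n]$ has an integer \textbf{size} $\tau_i$, with $1\le\tau_i\le P$. Its \textbf{route} is a path of forward arcs from its antenna to its processing unit, followed by a path of backward arcs to the antenna. For an arc $c$ of the route, the \textbf{delay} $d_{i,c}$ is the total length of the arcs before $c$. When $c$ is backward, a fixed integer processing time of the message is added; it is zero in all our examples.

The network is \textbf{symmetric} if each forward arc has an opposite backward arc of the same length, and each message returns by the opposites of its forward arcs. As in~\cite{BGS,GS}, symmetry is not required in general.

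An \textbf{assignment} gives each message an \textbf{offset} $o_i\in[P]$. Message $i$ then uses arc $c$ at the times $o_i+d_{i,c}+t \bmod P$, for $t\in[\tau_i]$. Two messages \textbf{collide} if they use the same arc at the same time, and the assignment is \textbf{valid} if there is no collision. Problem \pma asks for a valid assignment.

A \textbf{meeting} of two messages $i<j$ is a maximal path made of arcs of one kind common to both routes. Its first arc is a \textbf{contention point}. The routing is \textbf{coherent} if any two messages have at most one forward meeting and at most one backward meeting. The difference $d_{j,c}-d_{i,c}$ is the same for all arcs $c$ of a meeting $e$, and we denote it by $\delta_e$. An assignment is valid if and only if, for each meeting $e$ of two messages $i<j$,
\begin{equation}\label{eq:valid}
\tau_i\ \le\ (o_j-o_i+\delta_e)\bmod P\ \le\ P-\tau_j .
\end{equation}

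We let $T=\sum_i\tau_i$; the \textbf{load} is $T/P$. The load of a contention point is the total size of the messages which use it, divided by $P$. The largest of these is the \textbf{local load}. The \textbf{depth} is the largest number of contention points on a route, counting both directions.

All our examples are built with the next lemma.

\begin{lemma}\label{lem:build}
Let $\mathcal C$ be a family of subsets of $[n]$, such that two messages are together in at most one of them. Let $f_{i,c}$ and $b_{i,c}$ be integers, for $c\in\mathcal C$ and $i\in c$. We can build in polynomial time a network with coherent routing whose only shared arcs are, for each $c\in\mathcal C$, a forward arc $c^+$ and a backward arc $c^-$. These two arcs are used exactly by the messages of $c$, and
\[
d_{i,c^+}\equiv f_{i,c},\qquad d_{i,c^-}\equiv b_{i,c}\pmod P .
\]
If $b_{i,c}=-f_{i,c}$ for all $i$ and $c$, the network can be chosen symmetric. We may also omit all arcs $c^-$ and give each message a private way back.
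\end{lemma}

\begin{proof}
Order $\mathcal C$ arbitrarily and create disjoint arcs $c^+$ of length $P$. Each message $i$ has its own antenna and its own processing unit. It goes from one to the other through the arcs $c^+$ with $i\in c$, in increasing order, and these are joined by arcs private to $i$. The forward graph is acyclic. We choose the private lengths one after the other in $\{1,\dots,P\}$, so that $d_{i,c^+}\equiv f_{i,c}$ and the whole forward path has length $0$ modulo $P$.

The backward arcs are the opposites of the forward arcs. The arcs $c^-$ have length $P$, and the private lengths are chosen so that $d_{i,c^-}\equiv b_{i,c}$. If we copy the forward lengths instead, we obtain $d_{i,c^-}\equiv -f_{i,c}$. We can also replace each backward path by one private arc. In all cases, two routes share at most one arc in each direction.
\end{proof}

\section{Networks without Assignment}\label{sec:negative}

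\subsection{Load above One Half}

The idea is to make each pair of messages meet twice, with a shift of half a period between the two meetings. The messages must then fit in a period twice as short.

\begin{theorem}\label{th:half}
For any $n\ge2$ message sizes of sum $T$, and any even period $P$ with $\max_i\tau_i\le P\le 2T-2$, there is an instance with coherent routing and no valid assignment.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:build} to the family of all pairs. For $c=\{i,j\}$ with $i<j$, we let
\begin{equation}\label{eq:twist}
f_{i,c}=f_{j,c}=b_{i,c}=0,\qquad b_{j,c}=P/2 .
\end{equation}
Let $I_i=\{o_i,\dots,o_i+\tau_i-1\}$. Messages $i$ and $j$ do not collide if and only if $I_i$ is disjoint, modulo $P$, from both $I_j$ and $I_j+P/2$. This means that $I_i$ and $I_j$ are disjoint modulo $P/2$.

Assume this holds for all pairs. Since $n\ge2$, no $I_i$ covers all residues modulo $P/2$, so $I_i$ covers exactly $\tau_i$ of them. Hence $T\le P/2$, a contradiction.
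\end{proof}

For $n$ messages of size $\tau$ and $P=2n\tau-2$, the load is $1/2+1/P$. Thus no load above $1/2$ can be guaranteed, whatever the value of $\tau$, even if we only consider large $n$.

For $\tau=1$, $n=6$ and $P=10$, the load is $0.6$. All single link instances with these parameters have a valid assignment, so the reduction of~\cite[Sec.~5.3]{GS} cannot hold. That reduction takes two consecutive contention points $c_1$ and $c_2$ and sends through $c_1$ all messages which use $c_2$. It relies on the routing remaining coherent. Consider three messages whose forward contention points are $(c_1,c_2)$, $(c_1,c_3)$ and $(c_2,c_3)$. After the operation, the third one goes through $c_1,c_2,c_3$. It meets the second one at $c_1$, leaves it, and meets it again at $c_3$, so coherence is lost.

The network of Th.~\ref{th:half} is in general not symmetric. Symmetry helps little when the messages are large.

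\begin{theorem}\label{th:sym}
For $n\ge2$ messages of size $\tau$ and any period with $\tau\le P<n(2\tau-1)$, there is an instance with a symmetric network, coherent routing and no valid assignment.
\end{theorem}

\begin{proof}
For each pair $c=\{i,j\}$ with $i<j$, let $f_{i,c}=0$ and $f_{j,c}=\tau-1$, and take $b=-f$ in Lemma~\ref{lem:build}. The forward meeting forbids the values $-(2\tau-2),\dots,0$ for $o_j-o_i$ modulo $P$. The backward meeting forbids $0,\dots,2\tau-2$. The offsets of a valid assignment are therefore at cyclic distance at least $2\tau-1$ from each other, which requires $P\ge n(2\tau-1)$.
\end{proof}

\subsection{Hardness above One Half}

We now combine the shift~\eqref{eq:twist} with the encoding of graph coloring from~\cite{BGS}.

\begin{theorem}\label{th:np}
For every fixed $\tau\ge1$ and $\eps>0$, deciding whether a valid assignment exists is \NP-complete on instances with coherent routing, messages of size $\tau$ and load at most $1/2+\eps$.
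\end{theorem}

\begin{proof}
The problem is in \NP\ by~\eqref{eq:valid}. We reduce from $3$-coloring. Given a graph $H$ on $h$ vertices, let $q=\max(3,h\lceil 1/\eps\rceil)$. Let $G$ be $H$ together with $q-3$ new vertices, each adjacent to all other vertices. Then $G$ is $q$-colorable if and only if $H$ is $3$-colorable.

We take one message per vertex of $G$ and $P=2q\tau$. The load is $(h+q-3)/(2q)\le1/2+\eps$. We apply Lemma~\ref{lem:build} to the edges of $G$, with the delays~\eqref{eq:twist}. As before, an assignment is valid if and only if the intervals $I_i$ of adjacent vertices are disjoint modulo $q\tau$. A proper coloring $\chi$ with values in $[q]$ gives the valid assignment $o_i=\tau\chi(i)$. Conversely, each $I_i$ contains exactly one multiple of $\tau$. In a valid assignment, these multiples taken modulo $q\tau$ form a proper $q$-coloring.
\end{proof}

\subsection{Messages of Size One and Odd Periods}

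Th.~\ref{th:sym} holds for periods of either parity. For messages of size one, on the contrary, the parity assumption of Th.~\ref{th:half} cannot be removed.

\begin{theorem}\label{th:odd}
Consider instances with coherent routing, messages of size one and an odd period $P$. Those of load at most $3/5$ have a valid assignment. If $3$ divides $P$, one of load $2/3+1/P$ has none.
\end{theorem}

\begin{proof}
Take an instance without valid assignment and remove messages until it is minimal with this property. Let $n\ge2$ be the number of remaining messages. It is enough to prove $3P\le5(n-1)$.

Let $\mathcal A$ be the set of valid assignments of all messages but one; it is not empty. In each $A\in\mathcal A$, all $P$ offsets of the missing message are forbidden, and each scheduled message forbids at most two of them. Hence at least $2P-2(n-1)$ offsets are forbidden by exactly one message. Let $X$ be the number of pairs made of some $A\in\mathcal A$ and such an offset, so that $X\ge(2P-2(n-1))|\mathcal A|$.

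Now let $B$ be a valid assignment of all messages but two. Let $a_B$ and $b_B$ be the numbers of offsets which extend $B$ to the first and to the second missing message. A pair counted by $X$ is determined by such a $B$, an available offset for each missing message, and the choice of the one which is scheduled. Therefore
\[
X\le\sum_B2a_Bb_B,\qquad\text{while}\qquad\sum_B(a_B+b_B)=(n-1)|\mathcal A| .
\]
The two missing messages collide for every choice of their available offsets. Their set $S$ of forbidden differences has at most two elements. Thus, if $a_B$ and $b_B$ are both positive, they are both at most two. If both were equal to two, $S$ would have two elements and be invariant under a nonzero translation, which is impossible for odd $P$. In all remaining cases, $2a_Bb_B\le\frac43(a_B+b_B)$. We obtain $2P-2(n-1)\le\frac43(n-1)$, as required.

For the second statement, take $2P/3+1$ messages in the network of Th.~\ref{th:half}, with $P/3$ in place of $P/2$ in~\eqref{eq:twist}. In any assignment, three messages $i<j<l$ have the same offset modulo $P/3$. The differences $0$ and $-P/3$ are forbidden, so $o_j-o_i$, $o_l-o_j$ and $o_l-o_i$ must all be $P/3$ modulo $P$. This is impossible.
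\end{proof}

\section{A Local Search Algorithm for Arbitrary Messages}\label{sec:algo}

In this section, we show that Th.~\ref{th:half} is optimal. We first allow fractional offsets and remove the collisions by decreasing a potential. We then round the offsets to integers. The routing is arbitrary until Th.~\ref{th:coherent}. We assume there is at least one meeting, since otherwise any assignment is valid.

\subsection{Potential of a Fractional Assignment}

We take the period as the unit of time. Let $s=(s_0,\dots,s_{n-1})$ be positive rational sizes. A \textbf{fractional assignment} is a vector $x\in(\mathbb R/\mathbb Z)^n$. For a meeting $e$ of $i<j$, we let $u_e=x_j-x_i+\delta_e/P$. The meeting is \textbf{violated} if $u_e$ is in the open interval $(-s_j,s_i)$ modulo $1$.

\begin{definition}
Let $\mu_{ij}$ be the number of meetings of $i$ and $j$, and let $\mu_i=\max_{j\ne i}\mu_{ij}$. The \textbf{pressure} on message $i$ is
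\[
W_i(s)=\mu_is_i+\sum_{j\ne i}\mu_{ij}s_j .
\]
We let $\Delta=\max_iW_i(1,\dots,1)$. With coherent routing, $\Delta\le2n$.
\end{definition}

Assume that $W_i(s)\le1-\eps$ for all $i$, for some rational $\eps>0$. We enlarge the messages slightly, so that every violation becomes a substantial overlap. Let
\[
\eta=\frac{\eps}{2\Delta},\qquad m_i=s_i+\eta .
\]
Since the pressure is linear in the sizes, $W_i(m)\le1-\eps/2$. For a meeting $e$ of $i<j$, let
\[
\ell_e=m_i+m_j,\qquad z_e=(u_e+m_j)\bmod1 .
\]
We have $\ell_e\le W_i(m)<1$. The meeting is violated if and only if $\eta<z_e<\ell_e-\eta$.

For $0<\ell<1$, let $\psi_\ell$ be the function of period $1$ given by
\[
\psi_\ell(z)=
\begin{cases}
\dfrac{1-\ell}{\ell}\,z(\ell-z)&\text{if }0\le z\le\ell,\\[2mm]
-(z-\ell)(1-z)&\text{if }\ell\le z\le1 .
\end{cases}
\]
Both pieces vanish at their ends. The slope is $-(1-\ell)$ on both sides of $\ell$, and it is $1-\ell$ at $0$ and at $1$. Hence $\psi_\ell$ is continuously differentiable. Moreover $|\psi_\ell|\le1/4$, $|\psi_\ell'|\le1$, and
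\begin{equation}\label{eq:second}
\psi_\ell''=2-2/\ell\ \text{ on }(0,\ell),\qquad\psi_\ell''=2\ \text{ on }(\ell,1).
\end{equation}

\begin{definition}
The \textbf{weight} of a meeting $e$ of $i$ and $j$ is $w_e=m_im_j$. The \textbf{potential} of a fractional assignment is $\Pot(x)=\sum_ew_e\,\psi_{\ell_e}(z_e)$.
\end{definition}

A message with at least one meeting satisfies $m_i\le W_i(m)<1$. Therefore
\begin{equation}\label{eq:weight}
\sum_ew_e\le\frac12\sum_im_iW_i(m)\le\frac n2,\qquad\text{and}\qquad|\Pot(x)|\le\frac n8 .
\end{equation}

\subsection{Push Apart}

Let $e$ be a violated meeting of $i<j$, and write $\ell=\ell_e$. We move the two messages in opposite directions, the larger one more slowly. Let $x(t)$ be equal to $x$, except that
\[
x_i(t)=x_i-t\,m_j/\ell,\qquad x_j(t)=x_j+t\,m_i/\ell .
\]
This adds $t$ to $z_e$. Let $a=z_e$ and $b=\ell-z_e$, both computed at $x$. The enlarged messages stop overlapping at $e$ when $t=-a$ or $t=b$. The \textbf{Push operation} replaces $x$ by whichever of $x(-a)$ and $x(b)$ has the smaller potential. It may violate other meetings, but it always makes progress.

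\begin{lemma}\label{lem:push}
A Push operation decreases the potential by at least $\eps\eta^3/4$.
\end{lemma}

\begin{proof}
The function $g(t)=\Pot(x(t))$ is continuously differentiable on $[-a,b]$, and is made of finitely many quadratic pieces. We bound $g''$ on each piece. A meeting whose argument moves at speed $v$ contributes its weight times $v^2$ times the second derivative of its function $\psi$. By~\eqref{eq:second}, this derivative is at most $2$, and it is $2-2/\ell$ for the meeting $e$.

For $h\notin\{i,j\}$, the speed is $m_j/\ell$ for a meeting of $i$ and $h$, and $m_i/\ell$ for a meeting of $j$ and $h$. It is $1$ for a meeting of $i$ and $j$, and $0$ for all others. Using $\ell^2=\ell m_j+\ell m_i$, we obtain
\begin{align*}
g''&\le\frac{2m_j^2}{\ell^2}\sum_{h\ne i,j}\mu_{ih}m_im_h+\frac{2m_i^2}{\ell^2}\sum_{h\ne i,j}\mu_{jh}m_jm_h+2\mu_{ij}m_im_j-\frac{2m_im_j}{\ell}\\
&=\frac{2m_im_j}{\ell^2}\Bigg[m_j\Big(\mu_{ij}\ell+\sum_{h\ne i,j}\mu_{ih}m_h\Big)+m_i\Big(\mu_{ij}\ell+\sum_{h\ne i,j}\mu_{jh}m_h\Big)-\ell\Bigg].
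\end{align*}
The two expressions in parentheses are at most $W_i(m)$ and $W_j(m)$, hence at most $1-\eps/2$. Thus $g''\le-\kappa$, where $\kappa=\eps m_im_j/\ell$.

It follows that $g(t)+\kappa t^2/2$ is concave on $[-a,b]$. Since $a+b=\ell$,
\[
g(0)\ \ge\ \frac b\ell\Big(g(-a)+\frac{\kappa a^2}2\Big)+\frac a\ell\Big(g(b)+\frac{\kappa b^2}2\Big)\ \ge\ \min\big(g(-a),g(b)\big)+\frac{\kappa ab}2 .
\]
As $e$ is violated, both $a$ and $b$ exceed $\eta$, and one of them is at least $\ell/2$. The decrease is therefore at least $\kappa\eta\ell/4=\eps\eta m_im_j/4\ge\eps\eta^3/4$.
\end{proof}

Let $K=\lceil4n/(\eps\eta^3)\rceil$. Algorithm \pushapart starts from $x=0$. While some meeting is violated, it applies the Push operation to this meeting and rounds the two new offsets down to multiples of $1/K$. The rounding only serves to keep the numbers short.

\begin{theorem}\label{th:frac}
If $W_i(s)\le1-\eps$ for all $i$, then \pushapart finds a fractional assignment with no violated meeting after at most $16n\Delta^3/\eps^4$ Push operations. Its running time is polynomial in $1/\eps$ and in the length of the input, which includes $s$ and $\eps$.
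\end{theorem}

\begin{proof}
The rounding moves each $z_e$ by less than $1/K$ on the circle. By~\eqref{eq:weight} and $|\psi_\ell'|\le1$, it changes the potential by at most $n/(2K)\le\eps\eta^3/8$. By Lemma~\ref{lem:push}, each iteration thus decreases the potential by at least $\eps\eta^3/8$. The potential stays in an interval of length $n/4$, so there are at most $2n/(\eps\eta^3)=16n\Delta^3/\eps^4$ iterations. Each of them tests the meetings and evaluates the potential twice, on rationals of polynomial length.
\end{proof}

\subsection{From Fractional to Integer Offsets}

Because the data are integers, it is enough to solve the fractional problem for sizes slightly smaller than the true ones. This provides the slack required by Th.~\ref{th:frac}, even at the limit. From now on, we let
\begin{equation}\label{eq:sizes}
\theta=\frac3{4n},\qquad s_i=\frac{\tau_i-\theta}P .
\end{equation}

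\begin{lemma}\label{lem:round}
From a rational fractional assignment with no violated meeting for the sizes~\eqref{eq:sizes}, we can compute a valid assignment in polynomial time.
\end{lemma}

\begin{proof}
Represent each $x_i$ in $[0,1)$ and let $y_i=Px_i$. For each meeting $e$ of $i<j$, there is an integer $r_e$ such that
\[
\tau_i-\theta\ \le\ y_j-y_i+\delta_e-r_eP\ \le\ P-\tau_j+\theta .
\]
The $n$ points $y_i\bmod1$ leave a gap of length at least $1/n$ on the circle. After subtracting the end of this gap from all the $y_i$, we may assume that their fractional parts lie in $[0,1-1/n]$. The inequalities are unchanged.

Let $o_i=\lfloor y_i\rfloor$. Then $o_j-o_i$ is within $1-1/n$ of $y_j-y_i$. Since $\theta<1/n$, the integer $o_j-o_i+\delta_e-r_eP$ is larger than $\tau_i-1$ and smaller than $P-\tau_j+1$. Hence the offsets $o_i\bmod P$ satisfy~\eqref{eq:valid}.
\end{proof}

\begin{theorem}\label{th:coherent}
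Every instance with coherent routing and $P\ge2T-1$ has a valid assignment. One can be found in time polynomial in the length of the input and in $P/(P-2T+2)$.
\end{theorem}

\begin{proof}
Coherence gives $\mu_{ij}\le2$. For the sizes~\eqref{eq:sizes}, we thus have
\[
W_i(s)\le2\sum_js_j=\frac{2T-3/2}P=1-\eps,\qquad\text{where}\quad\eps=\frac{P-2T+3/2}P\ge\frac{P-2T+2}{2P}>0 .
\]
We conclude by Th.~\ref{th:frac} and Lemma~\ref{lem:round}.
\end{proof}

The ratio $P/(P-2T+2)$ is at most $P$, and it is at most $1/(1-2\lambda)$ at load $\lambda<1/2$. The algorithm is therefore always pseudo-polynomial, and it is polynomial at any fixed load below $1/2$.

By Th.~\ref{th:half} and Th.~\ref{th:coherent}, for every list of at least two sizes, $2T-1$ is \emph{exactly} the least period from which on all networks with coherent routing have a valid assignment.

\section{Generalization to the Local Load}\label{sec:local}

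\subsection{A Condition on Each Route}

In a large network, the load may be far above one while each link is lightly used. The pressure on a message only depends on the messages it meets, so \pushapart still applies.

\begin{theorem}\label{th:route}
Consider an instance with arbitrary sizes and arbitrary routing. Assume that along each route, the loads of the contention points sum to at most $\rho\le1$. Then there is a valid assignment, which can be found in time polynomial in the length of the input and in $\min(P,1/(1-\rho))$. In particular, every instance of depth at most $k$ and local load at most $1/k$ has a valid assignment.
\end{theorem}

\begin{proof}
We may assume that there is a meeting and that $\rho$ is the largest of the sums, so $\rho\ge2/P$. Distinct meetings of $i$ and $j$ begin at distinct contention points. Hence $\mu_{ij}$ is at most the number of contention points used by both messages, and $\mu_i$ is at most the number of those used by $i$. Summing over the contention points $c$ of the route of $i$, we get
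\[
W_i(\tau_0,\dots,\tau_{n-1})\le\sum_c\ \sum_{j\text{ uses }c}\tau_j\le\rho P .
\]
If $i$ has a meeting, the coefficients of $W_i$ sum to at least two. For the sizes~\eqref{eq:sizes}, this gives $W_i(s)\le\rho-2\theta/P$. The same bound holds when $i$ has no meeting, since then $W_i(s)=0$. We apply Th.~\ref{th:frac} with $\eps=1-\rho+2\theta/P\ge\max(1-\rho,1/(nP))$, and then Lemma~\ref{lem:round}.
\end{proof}

\subsection{Optimality of the Local Load}

To show that $1/k$ cannot be improved, we use large messages which never meet each other, and small messages of negligible total size. Wherever the large messages are placed, some small message finds all its offsets forbidden.

We need the following notion. Take a word of length $D$ over $[h]\cup\{*\}$ with at least one $*$. For $j\in[h]$, let $v_j$ be the point of $[h]^D$ obtained by replacing every $*$ by $j$. The set $\{v_0,\dots,v_{h-1}\}$ is a \emph{line}. Two distinct lines have at most one common point. The theorem of Hales and Jewett~\cite{HJ} states that for all $h$ and $q$, there is a $D$ such that every coloring of $[h]^D$ with $q$ colors has a monochromatic line.

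\begin{theorem}\label{th:localneg}
For all $k\ge2$ and $\eps>0$, there is an instance with coherent routing, two message sizes, depth $k$, local load at most $1/k+\eps$ and no valid assignment. If $k$ is even, its network can be chosen symmetric.
\end{theorem}

\begin{proof}
If $k$ is even, we let $h=k/2$ and we build a symmetric network. If $k$ is odd, we let $h=k$ and each message has a private way back. Fix an integer $q\ge\max(2,2/\eps)$. Let $D$ be given by the Hales--Jewett theorem for $h$ and $q$, and let $N$ be the number of lines of $[h]^D$. The period $P$ is a multiple of $2kq$ such that $N/P\le\eps/2$.

There is a large message of size $P/k+P/q$ for each point, and a message of size one for each line. For each point $v$, the set $c_v$ contains the message of $v$ and the messages of the lines through $v$. Two messages are together in at most one of these sets, so Lemma~\ref{lem:build} applies. The depth is $k$, and the local load is at most $1/k+1/q+N/P\le1/k+\eps$.

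For a large message $v$, we let $f_{v,c_v}=0$. For a line $L=\{v_0,\dots,v_{h-1}\}$, we let
\[
f_{L,c_{v_j}}=(2j+1)\frac P{2k} .
\]
In the symmetric case, $b=-f$. In both cases, a large message has delay $0$ modulo $P$ at each of its contention points. The delays of a small message at its $k$ contention points are the $k$ odd multiples of $P/(2k)$ modulo $P$.

Consider any assignment, and give each point $v$ the color $\lfloor qo_v/P\rfloor\in[q]$. Some line $L$ is monochromatic, say of color $a$. The large messages of its points have their offsets in $[aP/q,(a+1)P/q)$. At each of their contention points, they all use the set $J$ of the $P/k$ consecutive times which starts at $(a+1)P/q$. The $k$ times at which the message of $L$ uses its contention points are equally spaced by $P/k$ modulo $P$. One of them belongs to $J$, which is a collision.
\end{proof}

The obstruction comes from the delays alone. If all lengths were multiples of the period, the same messages would fit in $(1/k+\eps)P$ units of time: all large messages at offset zero, followed by the small ones.

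For equal sizes, a classical example from the edge coloring of hypergraphs comes close. If $k-1$ is a prime power, take as messages the $k^2-k+1$ points of a projective plane of order $k-1$, each of size $\tau$. Apply Lemma~\ref{lem:build} to its lines, with $f=0$ and private ways back. The depth is $k$, and any two messages meet with $\delta_e\equiv0$, so a valid assignment requires $P\ge(k^2-k+1)\tau$. There is none for $P=k(k-1)\tau$, where the local load is $1/(k-1)$.

\section{Conclusion}

On networks with coherent routing, the largest load which guarantees a schedule without buffering is $1/2$, whether the sizes are equal or not. The same value separates the loads at which \pma is solved in polynomial time from those at which it is \NP-complete. For depth $k\ge2$ and arbitrary sizes, the largest guaranteed local load is $1/k$.

Three gaps remain. The first concerns messages of size one, for which our example needs an even period and lengths which depend on the direction. Over all odd periods, we only know that the limit lies between $3/5$ and $2/3$, and we have not determined it for symmetric networks. The bound $0.618$ may still hold in these two cases.

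The second is the local load for equal sizes, where our bounds are $1/k$ and, when $k-1$ is a prime power, $1/(k-1)$.

Finally, our bound on the running time of \pushapart is only pseudo-polynomial when $P=2T-1$. We do not know whether a valid assignment can then be found in time polynomial in the size of the network and $\log P$.

\end{document}
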